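# A Curvature Index Determines the Complexity of Finite-Dimensional Split Problems with a Generic Transformation of Maximal Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study split feasibility, variational inequality and equilibrium problems whose two constraints are linked by a nonlinear $C^2$ transformation from a convex body in $\mathbb R^d$, $d\ge2$, to $\mathbb R^m$. For an open dense set of transformations of maximal rank, the optimal number of operator evaluations needed to reach residual $\varepsilon$ has order exactly $\varepsilon^{-k/2}$. Here $k$ is an integer computed from the first two derivatives of the transformation. We also show that this formula can fail for degenerate transformations.

## 1. Introduction

Let $X\subset\mathbb R^d$, $d\ge2$, be a compact convex set with nonempty interior. Let $\phi$ be a $C^2$ mapping from a neighborhood of $X$ into $\mathbb R^m$. We say that $\phi$ has *maximal rank* if $\operatorname{rank}D\phi(x)=\min\{d,m\}$ for all $x\in X$. A mapping $T$ is called

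(i) firmly nonexpansive if $\|Tu-Tv\|^2\le\langle u-v,Tu-Tv\rangle$;

(ii) $\zeta$-inverse strongly monotone, where $\zeta>0$, if $\zeta T$ is firmly nonexpansive;

(iii) strongly monotone if $\langle u-v,Tu-Tv\rangle\ge\alpha\|u-v\|^2$ for some $\alpha>0$.

The inequalities are required for all $u,v$ in the domain. If $m=d$ and $\phi$ is strongly monotone on $X$, then $\phi$ has maximal rank.

Let $C\subset\mathbb R^d$ and $D\subset\mathbb R^m$ be nonempty closed convex sets. The variational inequality for an operator $\mathbb B$ asks for $x\in C$ with

$$\langle \mathbb Bx,x'-x\rangle\ge0,\qquad\forall x'\in C.\tag{1}$$

The generalized equilibrium problem for a bifunction $\theta$ and an operator $\mathbb A$ asks for $y\in D$ with

$$\theta(y,y')+\langle \mathbb Ay,y'-y\rangle\ge0,\qquad\forall y'\in D;\tag{2}$$

see [1, 2]. Under the usual assumptions, recalled in Section 2, both solution sets are fixed point sets of firmly nonexpansive mappings. We therefore consider the split problem of finding

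$$x\in X\quad\text{such that}\quad x\in\operatorname{Fix}(T),\quad\phi(x)\in\operatorname{Fix}(S),\tag{3}$$

where $T$ and $S$ are firmly nonexpansive on $\mathbb R^d$ and $\mathbb R^m$. Its solution set is denoted by $\Delta$. A point $x\in X$ is an *$\varepsilon$-solution* if

$$\|x-Tx\|\le\varepsilon,\qquad\|\phi(x)-S\phi(x)\|\le\varepsilon.$$

For metric projections $T=P_C$ and $S=P_D$, (3) is the split feasibility problem.

For linear $\phi$, problem (3) is convex and has been studied extensively [3–5]. Pan, Kang and Kwun [6] set out to allow a nonlinear transformation, and gave a strong convergence theorem in Hilbert space. In their formulation, however, both constraints are convex in the single variable $y=\phi(x)$.

When one constraint is imposed on $x$ itself, the problem is nonconvex. The methods of [7–9] then either assume that the proximity function is convex or guarantee only local or stationary solutions. Linearizing $\phi$ on every cell of a grid solves (3) globally with $O(\varepsilon^{-d/2}\log(1/\varepsilon))$ evaluations. The finer branch-and-bound estimates of [10, 11] depend on growth conditions at the solution. Vavasis [12] reduced a quadratic program with $k$ negative eigenvalues to $O(\varepsilon^{-k/2})$ convex programs by subdividing its fixed negative eigenspace. Problem (3) has no such fixed subspace: the directions of negative curvature depend on the point and on the unknown constraints.

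The purpose of this paper is to determine what the nonlinearity of $\phi$ costs. Let $N(\varepsilon)$ be the least number of evaluations of $T$ and $S$ with which a deterministic algorithm finds an $\varepsilon$-solution whenever $\Delta\ne\emptyset$. Define $N_{\rm ran}(\varepsilon)\le N(\varepsilon)$ in the same way for randomized algorithms with success probability at least $2/3$, with $T$ and $S$ restricted to metric projections. In both definitions, $\phi$ is completely known and all other computation is free.

For $x\in X$ and a unit vector $\xi\in\mathbb R^m$, put

$$q_{x,\xi}(v)=\langle\xi,D^2\phi(x)(v,v)\rangle,\qquad E_{x,\xi}=\{v\in\mathbb R^d:\langle\xi,D\phi(x)v\rangle=0\}.$$

The *index* $k=k(\phi)$ is the largest dimension, over all $(x,\xi)$, of a subspace of $E_{x,\xi}$ on which $q_{x,\xi}$ is negative definite. The *extended index* $\bar k=\bar k(\phi)$ is defined with "negative semidefinite" instead. Clearly $k\le\bar k\le d$. Comparing $\xi$ with $-\xi$ gives $\bar k\ge(d-1)/2$, so $\bar k\ge1$.

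Our main result (Theorems 6 and 7) is that, if $\phi$ has maximal rank and $k=\bar k$, then

$$N_{\rm ran}(\varepsilon)\asymp N(\varepsilon)\asymp\varepsilon^{-k/2}\qquad(\varepsilon\to0),\tag{4}$$

with constants depending on $\phi$ and $X$, and with no logarithmic loss. The condition $k=\bar k$ is open and dense among mappings of maximal rank. The optimal algorithm does not need to know $k$, and it requires no constraint qualification or error bound.

Three further results complement (4).

- For strongly monotone $\phi$, either $\phi$ is projective and $O(\log(1/\varepsilon))$ evaluations suffice, or at least order $\varepsilon^{-1/2}$ are necessary (Corollary 8).
- The condition $k=\bar k$ cannot be dropped. In sufficiently large fixed dimensions, there are strongly monotone quadratic mappings with $k=1$ that force exponents arbitrarily close to $1$ (Theorem 10).
- The analogous indices of the second fundamental form bound, from below and above, the number of halfspaces needed to separate a convex set from a $C^2$ graph (Theorem 11). For definite curvature, one recovers the exponent of Dudley [13] and Bronshtein and Ivanov [14].

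The algorithm combines classical tools: subdivision, centroid cuts (see [15]), and a contraction argument in the spirit of Robinson [16]. Its analysis rests on two estimates. First, only $O(\rho^{-\bar k})$ cells of size $\rho$ can have a borderline linearized problem, whatever the constraints are. Second, the volume removed in one cell can be credited to the next cell, which eliminates the logarithm.

## 2. Preliminaries

We collect the tools needed below. Throughout, $\Lambda$ is a Lipschitz constant of $\phi$ on $X$. The projection $p=P_Cu$ is characterized by $p\in C$ and $\langle u-p,x-p\rangle\le0$ for all $x\in C$.

Suppose that $\theta:D\times D\to\mathbb R$ satisfies, for all $u,v,w\in D$:

(C1) $\theta(u,u)=0$;

(C2) $\theta(u,v)+\theta(v,u)\le0$;

(C3) $\limsup_{t\downarrow0}\theta(u+t(w-u),v)\le\theta(u,v)$;

(C4) $\theta(u,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** (see [2]). *For $\tau>0$ and $u\in\mathbb R^m$, exactly one point $w=R_\tau u\in D$ satisfies $\theta(w,v)+\tau^{-1}\langle v-w,w-u\rangle\ge0$ for all $v\in D$. The mapping $R_\tau$ is firmly nonexpansive.*

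Let $\mathbb B$ be $\zeta$-inverse strongly monotone on $C$, and let $\mathbb A$ be $\eta$-inverse strongly monotone on $D$. For $0<\varpi\le2\zeta$ and $0<\tau\le2\eta$, put

$$T=\tfrac12\big(I+P_C(I-\varpi\mathbb B)P_C\big),\qquad S=\tfrac12\big(I+R_\tau(I-\tau\mathbb A)P_D\big).$$

These mappings are firmly nonexpansive, and their fixed points are the solutions of (1) and (2). Thus (3) contains the split problem formed by (1) and (2). Taking $\mathbb A$, $\mathbb B$ and $\theta$ to be zero and rescaling $\varepsilon$ by two shows that our lower bounds also apply to that problem.

**Lemma 2** (see [17]). *A closed halfspace containing the centroid of a convex body contains at least one third of its volume.*

**Lemma 3** (see [18]). *Let $U\subset\mathbb R^d$, $d\ge2$, be open and convex. A continuous injective mapping $U\to\mathbb R^d$ that sends segments into lines is projective. That is, it has the form*

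$$x\mapsto\frac{Ax+b}{\langle c,x\rangle+c_0},\qquad\det\begin{pmatrix}A&b\\c^{\top}&c_0\end{pmatrix}\ne0.$$

The next lemma is a version of the standard indistinguishability argument of [15].

**Lemma 4.** *Let $C_0\subset X$ and $D_0\subset\mathbb R^m$ be nonempty closed convex sets with $\operatorname{dist}(\phi(C_0),D_0)>(1+\Lambda)\varepsilon$. Suppose that $x_1,\dots,x_M\in X$ satisfy*

$$\tfrac12(x_i+x_j)\in C_0,\qquad\tfrac12(\phi(x_i)+\phi(x_j))\in D_0\qquad(i\ne j).$$

*Then $N_{\rm ran}(\varepsilon)\ge 2M/3-2$.*

*Proof.* The pair $(C_0,D_0)$ has no $\varepsilon$-solution. Let $C_i$ and $D_i$ be the closed convex hulls of $C_0\cup\{x_i\}$ and $D_0\cup\{\phi(x_i)\}$. The pair $(C_i,D_i)$ has the solution $x_i$.

If $p=P_{C_0}u$, then $P_{C_i}u=p$ unless $\langle u-p,x_i-p\rangle>0$. By the midpoint condition, this happens for at most one $i$. The same holds for the sets $D_i$.

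Run a deterministic algorithm with a budget of $s$ evaluations on $(C_0,D_0)$, and append the two evaluations that test its output. For all but $s+2$ indices $i$, the answers on $(C_i,D_i)$ are identical, so the algorithm fails on that pair. Averaging over the random choices of a randomized algorithm gives $(s+2)/M\ge2/3$. ∎

## 3. Main Results

Fix a Lipschitz constant $\beta>0$ of $D\phi$ on $X$, and a closed cube of diameter $\rho_0$ containing $X$. Its closed dyadic subcubes of level $j$ have diameter $\rho_j=2^{-j}\rho_0$. Set

$$h_j=8\beta\rho_j^2,\qquad n=d+m,\qquad\lambda=\frac1{4m}.$$

Let $J$ be the first level with $(m+1)h_J\le\varepsilon/2$. We assume that $\varepsilon$ is small, so that $h_J\asymp\varepsilon$ and $2^J\asymp\varepsilon^{-1/2}$. Implied constants depend only on $\phi$, $X$, $\beta$ and the initial cube.

Let $\Sigma\subset\mathbb R^m$ be a regular simplex centered at $0$ with inradius $1$. Its vertices $v_0,\dots,v_m$ have norm $m$.

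**Cuts.** Suppose that $z\in X$ is not an $\varepsilon$-solution. According to which residual exceeds $\varepsilon$, define

$$\psi(x,y)=\frac{\langle z-Tz,x-Tz\rangle}{\|z-Tz\|}\quad\text{or}\quad\psi(x,y)=\frac{\langle\phi(z)-S\phi(z),y-S\phi(z)\rangle}{\|\phi(z)-S\phi(z)\|}.$$

This *cut* is affine and $1$-Lipschitz. By its definition and firm nonexpansiveness,

$$\psi(z,\phi(z))>\varepsilon,\qquad\psi\le0\ \text{ on }\operatorname{Fix}(T)\times\operatorname{Fix}(S).\tag{5}$$

At any moment, let $K$ be the subset of $X\times\mathbb R^m$ where all recorded cuts are at most $0$. Let $K^+$ be the subset where they are all at most $\varepsilon/2$. Each cut involves only one of the two variables, so $K$ is a product of two convex sets.

**Cubes.** For a cube $Q$ of level $j$ meeting $X$, fix a base point $a\in Q\cap X$. Write $\rho=\rho_j$, $h=h_j$, and

$$\ell(x)=\phi(a)+D\phi(a)(x-a),\qquad f=\phi-\ell,\qquad U_Q=\{x\in X:\|x-a\|\le2\rho\}.$$

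On $U_Q$, the mapping $f$ is $2\beta\rho$-Lipschitz and $\|f\|\le h/4$. Define the convex set

$$Z(Q)=\{(x,y)\in K^+:x\in U_Q,\ y-\ell(x)\in h\Sigma\}.$$

We call $Q$

- *live* if some $(x,y)\in K$, called a witness, satisfies $x\in Q$ and $\|y-\ell(x)\|\le h/2$;
- *regular* if there are $x^0,\dots,x^m\in U_Q$ with $(x^i,\ell(x^i)+hv_i)\in K$ for every $i$.

These are convex feasibility conditions. New cuts can destroy either property, but cannot restore it.

If $Q$ is live and $j\le J$, then

$$c_1\varepsilon^n\le\operatorname{vol}Z(Q)\le c_2\tag{6}$$

for positive constants $c_1,c_2$. The upper bound is clear. For the lower bound, $Z(Q)$ contains every point of $X\times\mathbb R^m$ within distance $\min\{\varepsilon/2,\rho,h/(2+2\Lambda)\}$ of a witness. This distance is at least a constant times $\varepsilon$, and $X$ is a convex body.

**Test points.** Let $Q$ be live. Let $\bar p=(\bar x,\bar y)$ be the centroid of $Z(Q)$, and put $\bar w=\bar y-\ell(\bar x)$. Then $\|\bar w\|\le mh$.

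If $j=J$, the *test point* of $Q$ is $z=\bar x$.

If $j<J$ and $Q$ is regular, let $s:\mathbb R^m\to\mathbb R^d$ be the affine mapping with $s(hv_i)=x^i$. For $x\in U_Q$, set

$$w(x)=\frac{f(x)-\lambda\bar w}{1-\lambda},\qquad F(x)=\lambda\bar x+(1-\lambda)s(w(x)).$$

Since $\|w(x)\|\le2h/3$ and $s(h\Sigma)\subset U_Q$, the mapping $F$ sends $U_Q$ into itself. The linear part of $s$ has norm at most $2\rho/h$. Hence $F$ has Lipschitz constant at most $(2\rho/h)(2\beta\rho)=1/2$.

Iterate $z_{i+1}=F(z_i)$ from $z_0=a$ until $\|f(z_{i+1})-f(z_i)\|\le\varepsilon/2$, and take $z=z_{i+1}$ as the test point. The tested quantity is at most $2^{-i-1}h_j$, so this takes $O(1+J-j)$ evaluations of $\phi$.

**Algorithm 5.** Start with no cuts and with the list $\mathcal L_0$ consisting of the initial cube. For $j=0,\dots,J$, do the following.

1. Go through the cubes $Q\in\mathcal L_j$ in order. While $Q$ is live and, in case $j<J$, also regular, compute its test point $z$. If $z$ is an $\varepsilon$-solution, return it and stop. Otherwise record its cut.
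2. If $j<J$, take the cubes of $\mathcal L_j$ that are still live. List their children that meet $X$, keeping the order of the parents, to form $\mathcal L_{j+1}$.

If level $J$ is completed, report that $\Delta=\emptyset$.

**Theorem 6.** *For every $C^2$ mapping $\phi$ and all firmly nonexpansive $T$ and $S$, Algorithm 5 stops after $O(\varepsilon^{-\bar k/2})$ evaluations of $T$, $S$, $\phi$ and $D\phi$. It returns an $\varepsilon$-solution or correctly reports that $\Delta=\emptyset$. The implied constant does not depend on $T$ or $S$.*

*Proof.* **Step 1: correctness.** Suppose that $x\in X$ and that $(x,\phi(x))$ remains in $K$ throughout the run. Then every cube containing $x$ stays live, with this point as a witness. Each list contains such a cube, so level $J$ cannot be completed. By (5), this applies to every $x\in\Delta$.

**Step 2: the size of the lists.** We claim that, at any moment, only $O(\rho^{-\bar k})$ cubes of diameter $\rho$ are live and not regular.

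Let $Q$ be such a cube, and fix a witness $(x,y)$. The convex set

$$\{y'-\ell(x'):(x',y')\in K,\ x'\in U_Q\}$$

omits some $hv_i$. Separation gives a unit vector $\xi$ such that

$$G(x',y'):=\langle\xi,y'-\ell(x')\rangle\le mh\qquad\text{for }(x',y')\in K,\ x'\in U_Q.\tag{7}$$

Also $G(x,y)\ge-h/2$.

Now let $(x',y')$ be a witness of another cube of the same level. Then $\|y'-\phi(x')\|\le h$. Write $x'-x=ru$ with $\|u\|=1$, and suppose that $r\ge\rho$. Apply (7) at the point

$$(x,y)+\frac\rho r\big((x',y')-(x,y)\big)\in K.$$

This gives $G(x',y')\le(m+1)hr/\rho$, and therefore $\langle\xi,f(x')\rangle\le O(\rho r)$.

We have $\|f(x)\|\le h/4$ and $\|Df(x)\|\le\beta\rho$. Taylor's formula at $x$ therefore yields

$$q_{x,\xi}(u)\le c_3\rho/r+\omega(r),\tag{8}$$

where $\omega$ is the modulus of continuity of $D^2\phi$ on $X$.

Since $K$ is a product, (7) also applies at $(x,y')$ and at $(x+\rho u,y)$. These two points give

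$$\langle\xi,\phi(x')-\phi(x)\rangle\le(m+2)h,\qquad-\rho\langle\xi,D\phi(a)u\rangle\le(m+1)h.$$

Using $h=8\beta\rho^2$, $\rho\le r$ and the Lipschitz continuity of $D\phi$, we obtain

$$|\langle\xi,D\phi(x)u\rangle|\le c_4r.\tag{9}$$

We next use the definition of $\bar k$. For any pair $(x_0,\xi_0)$, diagonalize the restriction of $q_{x_0,\xi_0}$ to $E_{x_0,\xi_0}$. Let $\pi$ be the orthogonal projection of $\mathbb R^d$ onto the span of the eigenvectors with nonpositive eigenvalues. Its rank is at most $\bar k$. No unit vector $u$ satisfies all three conditions

$$q_{x_0,\xi_0}(u)\le0,\qquad u\in E_{x_0,\xi_0},\qquad\pi u=0.$$

By continuity and compactness, there are finitely many open sets $O_i$ covering all pairs $(x,\xi)$, projections $\pi_i$ of rank at most $\bar k$, and a number $\sigma>0$ such that

$$\max\{q_{x,\xi}(u),\ |\langle\xi,D\phi(x)u\rangle|,\ \|\pi_iu\|\}>\sigma\qquad\text{for }(x,\xi)\in O_i,\ \|u\|=1.\tag{10}$$

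These objects depend only on $\phi$ and $X$.

Choose $A\ge1$ and $r_0>0$ so that the right sides of (8) and (9) are at most $\sigma$ whenever $A\rho\le r\le r_0$. Divide the live, nonregular cubes into a bounded number of classes. We require that, within each class, all pairs $(x,\xi)$ belong to one $O_i$ and all points $x$ lie within $r_0$ of each other. By (8)–(10), two witnesses from one class satisfy

$$\|x'-x\|\ge A\rho\quad\Longrightarrow\quad\|\pi_i(x'-x)\|\ge\sigma A\rho.$$

The set $\pi_iX$ is bounded and has dimension at most $\bar k$. Hence a maximal $A\rho$-separated family of the points $x$ in one class has $O(\rho^{-\bar k})$ members. Every cube of the class meets a ball of radius $A\rho$ about one of them, and each ball meets $O(1)$ cubes. The claim follows.

At the end of a level $j<J$, no live cube of $\mathcal L_j$ is regular. Consequently,

$$|\mathcal L_j|=O(2^{j\bar k})\qquad(0\le j\le J).\tag{11}$$

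**Step 3: each cut removes a fixed fraction of the volume.** For every test point $z$ of $Q$, there is $p'\in Z(Q)$ such that

$$p=\lambda\bar p+(1-\lambda)p'\quad\text{satisfies}\quad\|p-(z,\phi(z))\|\le\varepsilon/2.\tag{12}$$

At level $J$, take $p'=\bar p$. The distance is then $\|\bar w-f(\bar x)\|\le(m+1)h_J$. At earlier levels, take $p'=(s(w),\ell(s(w))+w)$ with $w=w(z_i)$. Then $p=(z,\ell(z)+f(z_i))$, and (12) is the stopping rule of the iteration.

If $z$ produces a cut $\psi$, then (5) and (12) give $\psi(p)>\varepsilon/2$. The cut therefore removes from $Z(Q)$ the whole set

$$\lambda\big(Z(Q)\cap\{\psi\ge\psi(\bar p)\}\big)+(1-\lambda)p'.$$

By Lemma 2, it multiplies $\operatorname{vol}Z(Q)$ by at most $\gamma=1-\lambda^n/3<1$.

**Step 4: comparison of two cubes.** Let $Q$ be live. Let $Q'$ be a cube of the same level whose base point is within $L\rho$ of $a$, where $L\ge1$. We claim that

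$$\operatorname{vol}Z(Q')\le\big(2(m+1)L^2\big)^n\operatorname{vol}Z(Q).\tag{13}$$

Take $(x',y')\in Z(Q')$. Then $\|x'-a\|\le3L\rho$. With $\ell$ the linearization belonging to $Q$,

$$\|y'-\ell(x')\|\le mh+\tfrac14h+\tfrac12\beta(3L\rho)^2\le(m+1)L^2h.$$

Let $(x,y)$ be a witness of $Q$, and put $t=1/(2(m+1)L^2)$. The point $(x'',y'')=(1-t)(x,y)+t(x',y')$ belongs to $K^+$ and satisfies

$$\|x''-a\|\le2\rho,\qquad\|y''-\ell(x'')\|\le h.$$

Thus $(1-t)(x,y)+tZ(Q')\subset Z(Q)$, which proves (13).

**Step 5: the number of evaluations.** By (6) and Step 3, every loop is finite. Fix a level $j$. Let $Q_1,\dots,Q_b$ be the cubes of this level that produce cuts, in their order, and let $Q_t$ produce $n_t$ cuts.

Let $V_t$ be the volume of $Z(Q_t)$ just before its first cut, and $W_t$ the volume just before its last cut. The cube $Q_t$ is live at both moments. Let the smallest common ancestor of $Q_t$ and $Q_{t+1}$ have level $j-i_t$. Steps 3 and 4, together with the fact that volumes never increase, give

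$$W_t\le\gamma^{n_t-1}V_t,\qquad V_{t+1}\le\big(2(m+1)4^{i_t}\big)^nW_t.$$

Multiply these inequalities and use $V_1\le c_2$ and $W_b\ge c_1\varepsilon^n$. We obtain

$$\sum_{t=1}^bn_t=O\Big(\log\frac1\varepsilon+b+\sum_{t<b}i_t\Big).$$

The descendants of any cube are consecutive in each list. The inequality $i_t>i$ says that the ancestor of level $j-i$ changes between $Q_t$ and $Q_{t+1}$. It therefore holds for fewer than $|\mathcal L_{j-i}|$ values of $t$. By (11) and $\bar k\ge1$,

$$\sum_{t<b}i_t\le\sum_{i=0}^j|\mathcal L_{j-i}|=O(2^{j\bar k}).$$

Hence level $j$ uses $O(2^{j\bar k}+\log(1/\varepsilon))$ test points. Each costs $O(1+J-j)$ evaluations, and each listed cube needs one linearization. The total is

$$O\Big(\sum_{j=0}^J(1+J-j)\big(2^{j\bar k}+\log\tfrac1\varepsilon\big)\Big)=O\big(2^{J\bar k}+\log^3\tfrac1\varepsilon\big)=O(\varepsilon^{-\bar k/2}).$$

This proves the theorem. ∎

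We now turn to optimality. Mappings are given the $C^2$ topology on $X$.

**Theorem 7.** *Let $\phi$ have maximal rank.*

(a) *If $k\ge1$, there is $c>0$ such that $N_{\rm ran}(\varepsilon)\ge c\,\varepsilon^{-k/2}$ for all small $\varepsilon$. In particular, (4) holds whenever $k=\bar k$.*

(b) *The condition $k=\bar k$ defines an open dense subset of the mappings of maximal rank.*

*Proof.* Choose $a$, $\xi$ and a $k$-dimensional subspace $W\subset E_{a,\xi}$ on which $q_{a,\xi}$ is negative definite. Such a configuration persists under small changes of $a$ and $\phi$:

- If $D\phi$ is injective, keep $W$ and replace $\xi$ by its normalized projection onto $(D\phi(a)W)^\perp$.
- If $D\phi$ is surjective, keep $\xi$ and project $W$ onto the hyperplane $E_{a,\xi}$.

Both replacements depend continuously on the data, so they preserve definiteness. Thus $k$ is lower semicontinuous in $\phi$, and we may assume that $a$ is an interior point of $X$.

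(a) For small $\delta>0$, we construct the objects of Lemma 4 with

$$M\ge c\delta^{-k},\qquad\operatorname{dist}(\phi(C_0),D_0)\ge c\delta^2.\tag{14}$$

Taking $\delta$ to be a sufficiently large multiple of $\sqrt\varepsilon$ then proves the lower bound.

Suppose first that $D\phi$ is injective. For $x$ near $a$, let $\xi(x)$ be the normalized projection of $\xi$ onto $(D\phi(x)W)^\perp$. Choose a small closed ball $C_0\subset X$ about $a$ in $a+W$, and $\mu>0$, such that

$$q_{x',\xi(x)}(v)\le-\mu\|v\|^2\qquad(x,x'\in C_0,\ v\in W).$$

Take $M\ge c\delta^{-k}$ points $x_i\in C_0$ at mutual distances at least $\delta$. Let $D_0$ be the convex hull of the points $\frac12(\phi(x_i)+\phi(x_j))$, $i\ne j$. For $x\in C_0$ and $i\neq j$, Taylor's formula gives

$$\Big\langle\xi(x),\frac{\phi(x_i)+\phi(x_j)}2-\phi(x)\Big\rangle\le-\frac\mu4\big(\|x_i-x\|^2+\|x_j-x\|^2\big)\le-\frac{\mu\delta^2}8.$$

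The bound extends to all of $D_0$ by linearity, which proves (14).

Suppose next that $D\phi$ is surjective. Put $g=\langle\xi,\phi\rangle$ and $\nu=\nabla g(a)/\|\nabla g(a)\|$. The implicit function theorem gives a $C^2$ function $\chi$ near $0\in W$ with

$$g(a+w+\chi(w)\nu)=g(a),\qquad\chi(0)=0,\qquad D\chi(0)=0.$$

Its Hessian at $0$ is $-q_{a,\xi}|_W/\|\nabla g(a)\|$, which is positive definite. Choose a closed ball $U\subset W$ about $0$ on which $D^2\chi\ge\mu I$ for some $\mu>0$, and let $t_0=\max_U\chi$. If $U$ is small, the cylinder $a+U+[0,t_0]\nu$ lies in $X$, and $\partial_\nu g\ge\|\nabla g(a)\|/2$ on it.

Take $M\ge c\delta^{-k}$ points $w_i\in U$ at mutual distances at least $\delta$. Set $x_i=a+w_i+\chi(w_i)\nu$ and

$$C_0=\{a+w+t\nu:w\in U,\ \chi(w)+\mu\delta^2/8\le t\le t_0\},\qquad D_0=\{y:\langle\xi,y\rangle\le g(a)\}.$$

Strong convexity of $\chi$ puts the required midpoints in $C_0$, and every $\phi(x_i)$ lies in $D_0$. On $C_0$ we have $g\ge g(a)+\mu\|\nabla g(a)\|\delta^2/16$. This again proves (14).

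(b) The conditions defining $\bar k$ are closed, while $x$, $\xi$ and the subspace range over compact sets. Hence $\bar k$ is upper semicontinuous. Since $k\le\bar k$ and $k$ is lower semicontinuous, the condition $k=\bar k$ is open.

For density, let $(a,\xi,W)$ now realize $\bar k(\phi)$, and put

$$\phi_t(x)=\phi(x)-t\|x-a\|^2\xi\qquad(t>0).$$

This leaves $E_{a,\xi}$ unchanged and makes the form negative definite on $W$. For small $t$, the mapping $\phi_t$ has maximal rank and $k(\phi_t)\ge\bar k(\phi)\ge\bar k(\phi_t)$. Hence $k(\phi_t)=\bar k(\phi_t)$. ∎

For strongly monotone transformations, the kind considered in [6], more can be said.

**Corollary 8.** *Let $m=d$, and let $\phi$ be $C^2$ and strongly monotone on $X$.*

(a) *If $\phi$ is projective, then $N(\varepsilon)=O(\log(1/\varepsilon))$. Otherwise $N_{\rm ran}(\varepsilon)\ge c\,\varepsilon^{-1/2}$ for some $c>0$ and all small $\varepsilon$.*

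(b) *If $d=2$, every nonprojective $\phi$ has $N(\varepsilon)\asymp\varepsilon^{-1/2}$.*

(c) *If $d=3$, then $N(\varepsilon)=O(\varepsilon^{-1})$. This order is exact for an open dense set of strongly monotone $\phi$.*

*Proof.* (a) Let $\phi$ be projective. Its numerator and denominator cannot vanish together, and $\phi$ is bounded on $X$. Hence the denominator has constant nonzero sign on $X$. Each condition $\psi(x,\phi(x))\le\varepsilon/2$ is then a linear inequality in $x$.

Repeatedly test the centroid of the part of $X$ satisfying these inequalities. By Lemma 2, each cut removes at least a third of its volume. If $\Delta\ne\emptyset$, that volume stays above a constant times $\varepsilon^d$. Thus $O(\log(1/\varepsilon))$ tests suffice.

By Theorem 7, it remains to show that $k=0$ forces $\phi$ to be projective. Using both $\xi$ and $-\xi$, we see that $q_{x,\xi}$ vanishes on $E_{x,\xi}$. Hence $D^2\phi(x)(v,v)$ is parallel to the nonzero vector $D\phi(x)v$ for every $v\ne0$. So $\phi$ sends segments into lines, and Lemma 3 applies.

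(b) Here every $E_{x,\xi}$ is a line, so $k=\bar k=1$.

(c) Every $E_{x,\xi}$ is a plane, so $\bar k\le2$. If $\bar k\le1$, each restricted form has one positive and one negative eigenvalue. For fixed $x$, the map $\xi\mapsto D\phi(x)^\top\xi/\|D\phi(x)^\top\xi\|$ identifies these planes with the tangent planes of the $2$-sphere. The negative eigenlines would then form a continuous line field on that sphere, which is impossible. Thus $\bar k=2$. Strong monotonicity is an open condition, so Theorems 6 and 7 finish the proof. ∎

**Example 9.** Let $m=1$, $0\le p\le d-1$, and

$$\phi(x)=x_d+x_1^2+\dots+x_p^2-x_{p+1}^2-\dots-x_{d-1}^2.$$

Each $E_{x,\xi}$ projects isomorphically onto the first $d-1$ coordinates. Hence $k=\bar k=\max\{p,d-1-p\}$. By semicontinuity, every integer between $(d-1)/2$ and $d-1$ occurs as $k$ in (4) on a nonempty open set of transformations.

One might expect $k/2$ to be the exponent even when $k<\bar k$. The next theorem refutes this. Its construction uses the self-similar scaling of the Heisenberg group; related ideas appear for vertical curves in [19] and for point-line configurations in [20].

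**Theorem 10.** *For every integer $b\ge2$, there is a quadratic mapping $\phi$, strongly monotone on $X=[-1,1]^{2b+3}$, with $k(\phi)=1$ and*

$$N_{\rm ran}(\varepsilon)\ge c\,\varepsilon^{-\log b/\log(100b)}$$

*for some $c>0$ and all small $\varepsilon$. This exponent exceeds $1/2$ when $b>100$, and tends to $1$ as $b\to\infty$.*

*Proof.* For $t\in\mathbb R$ and $x,w\in\mathbb R^{b+1}$, put

$$\phi(t,x,w)=(t,\ x,\ w+\kappa tx).$$

Choose $\kappa>0$ so small that $\phi$ is strongly monotone on $X$. In a direction $(t',x',w')$, the form $q$ equals $2\kappa t'\langle\xi^{(3)},x'\rangle$, where $\xi^{(3)}$ is the last block of $\xi$. It has at most one negative eigenvalue. When $\xi^{(3)}\ne0$, a negative direction can be placed in $E$ by adjusting $w'$. Thus $k=1$.

Fix $L\ge1$, and put $s=1/10$ and $\sigma(\alpha,\alpha')=\operatorname{sgn}(\alpha'-\alpha)$. Let $e_0,\dots,e_{b-1}$ be the standard basis of $\mathbb R^b$. For a word $i=(i_1,\dots,i_L)\in\{0,\dots,b-1\}^L$, define

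$$t_i=\sum_li_lb^{-l},\qquad x_i=\Big(\sum_ls^le_{i_l},\ -\sum_{l<l'}s^{l+l'}\sigma(i_l,i_{l'})\Big),\qquad u_i=\Big(\sum_{l,\alpha}s^l\sigma(i_l,\alpha)e_\alpha,\ 1\Big).$$

Then $(t_i,x_i,0)\in X$ and $\|u_i\|\le\sqrt{b+1}$. Expanding the inner product gives

$$\langle u_i,x_j-x_i\rangle=\sum_{l,l'}s^{l+l'}\gamma_{ll'},\qquad
\gamma_{ll'}=\begin{cases}\sigma(i_l,j_{l'})-\sigma(j_l,j_{l'}),&l<l',\\ \sigma(i_l,j_{l'})-\sigma(i_l,i_{l'}),&l\ge l'.\end{cases}$$

Suppose that $i$ and $j$ first differ at position $r$. Then $\gamma_{ll'}=0$ whenever $\min\{l,l'\}<r$. Moreover, $\gamma_{rr}=\operatorname{sgn}(t_j-t_i)$ and $|\gamma_{ll'}|\le2$. Since $2((1-s)^{-2}-1)=38/81<1/2$, we obtain

$$\operatorname{sgn}(t_j-t_i)\langle u_i,x_j-x_i\rangle\ge\tfrac12\,100^{-L}\qquad(i\ne j).\tag{15}$$

Let $C_0=X\cap\{w=0\}$. Let $D_0$ be the convex hull of the midpoints of distinct points $\phi(t_i,x_i,0)$. Every point of $D_0$ has the form

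$$(\bar t,\bar x,\bar y)=\sum_j\lambda_j\phi(t_j,x_j,0),\qquad 0\le\lambda_j\le\tfrac12,\quad\sum_j\lambda_j=1.$$

Choose $t_i$ nearest to $\bar t$. For $j\ne i$, the number $t_j-\bar t$ has the sign of $t_j-t_i$ and modulus at least $b^{-L}/2$. By (15),

$$\langle u_i,\bar y-\kappa\bar t\bar x\rangle=\kappa\sum_{j\ne i}\lambda_j(t_j-\bar t)\langle u_i,x_j-x_i\rangle\ge\frac\kappa8(100b)^{-L}.$$

The mapping $(t,x,y)\mapsto y-\kappa tx$ vanishes on $\phi(C_0)$ and is Lipschitz on the convex hull of $\phi(X)$. Therefore

$$\operatorname{dist}(\phi(C_0),D_0)\ge c'(100b)^{-L},$$

with $c'>0$ independent of $L$. Take the largest $L$ with $c'(100b)^{-L}>(1+\Lambda)\varepsilon$, and apply Lemma 4 with $M=b^L$. ∎

We end with the geometric form of the argument. Let $\Gamma=\{(x,\phi(x)):x\in X\}$. Define $k_*$ and $\bar k_*$ like $k$ and $\bar k$, but with $\mathbb R^d$ in place of $E_{x,\xi}$. These are the largest index and extended index of the second fundamental form of $\Gamma$ over all normal directions.

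Let $H(\varepsilon)$ be the least integer with the following property: every nonempty closed convex set at distance greater than $\varepsilon$ from $\Gamma$ lies in an intersection of at most $H(\varepsilon)$ closed halfspaces that misses $\Gamma$.

**Theorem 11.** *For every $C^2$ mapping $\phi$, there are $c,c'>0$ such that, for all small $\varepsilon$,*

$$c\,\varepsilon^{-k_*/2}\le H(\varepsilon)\le c'\,\varepsilon^{-\bar k_*/2}.$$

*Proof.* Let $\Omega$ be such a convex set. Run Algorithm 5, answering each test point $z$ with the cut

$$\psi=\frac{\langle p-P_\Omega p,\ \cdot-P_\Omega p\rangle}{\|p-P_\Omega p\|},\qquad p=(z,\phi(z)).$$

Then $\psi(p)>\varepsilon$ and $\psi\le0$ on $\Omega$.

The proof of Theorem 6 used the product structure of $K$ only for (9). Omit (9), replace $E_{x,\xi}$ by $\mathbb R^d$, and delete the middle term in (10). The proof then shows that level $J$ is completed after $O(\varepsilon^{-\bar k_*/2})$ cuts. By Step 1, no point of $\Gamma$ satisfies all the inequalities $\psi\le0$. This is the upper bound.

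The lower bound is trivial if $k_*=0$. Otherwise, for some unit vector $\xi$ and some $\mu>0$, the function $g=\langle\xi,\phi\rangle$ is $\mu$-strongly concave on a closed $k_*$-dimensional ball $U\subset X$. The convex set

$$\Omega=\{(x,y):x\in U,\ \langle\xi,y\rangle\le g(x)-\mu\delta^2/8\}$$

has distance at least $\mu\delta^2/(8+8\Lambda)$ from $\Gamma$.

Choose at least $c\delta^{-k_*}$ points $x_i\in U$ at mutual distances at least $\delta$. The midpoint of any two distinct points $(x_i,\phi(x_i))$ lies in $\Omega$. A halfspace containing $\Omega$ can therefore exclude at most one of these points. Taking $\delta$ to be a sufficiently large multiple of $\sqrt\varepsilon$ finishes the proof. ∎
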